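\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newcommand{\B}[1]{\mathbf{#1}}
\def\R{\mathbb{R}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}}
\def\Q{\mathbf{Q}}
\def\W{\mathbf{W}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Error Bound for\\
Federated Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the global error bound for the Federated-PCA
algorithm of Grammenos, Mendoza-Smith, Crowcroft and Mascolo. Their theorem
states that merging rank-$r$ summaries along a tree of depth $q$ recovers the
data, up to an orthogonal transformation, with an error of at most
$(1+\sqrt2)^{q+1}-1$ times the optimal rank-$r$ error. Our proof uses the
Eckart--Young theorem and one telescoping sum, and needs no perturbation
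theory. It also lowers the factor to $\sqrt{q+1}$, which we show is best
possible. The same argument covers unbalanced trees and streaming clients.
\end{abstract}

\section{Introduction}

When a dataset is spread over many small devices, it is often impossible to
collect it in one place before computing its principal components. A common
remedy is to let each device keep a few leading singular values and left
singular vectors, and to combine these summaries along a tree, truncating
after each combination. Grammenos et al.~\cite{fpca} build Federated-PCA on
this scheme. Every truncation discards information, so the central question
about its accuracy is how the losses accumulate on the way to the root.

Their answer is \cite[Theorem~3]{fpca}: at depth $q$, the error is at most
$(1+\sqrt2)^{q+1}-1$ times that of the best rank-$r$ approximation. The
theorem and its proof are adapted from Iwen and Ong~\cite[Theorem~3]{iwen}.
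That proof carries a unitary matrix and an error matrix for every node through
an induction. At each node it treats the inherited error as an arbitrary
perturbation and controls the perturbed singular values, two at a time, by
Weyl's inequalities. This costs a factor $1+\sqrt2$ per level.

It is known that truncation errors can instead be added in squares. The work
closest to ours is that of Himpe, Leibner and
Rave~\cite[Theorem~3.3 and Remark~3.8]{hapod}. Using maps defined recursively
at each node of an arbitrary tree, they bound the squared error by the sum of
the squared local tolerances. Their theorems prescribe tolerances rather than
ranks, but the accumulated right factor that we use is already among their
maps; see also \cite{vasudevan}. For a single stream, Staykov~\cite{staykov}
gives a sum-of-squares identity, and Zhang~\cite{zhang} proves a sharp
square-root bound in terms of a tolerance. Two further ideas come from
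neighbouring problems. Ghashami and Phillips~\cite{ghashami} analyse a sketch
by following its lost Frobenius mass and testing it against the optimal
subspace of the whole dataset. Charging each of several truncations to one
optimal error is the standard route to square-root factors for tensor
decompositions~\cite{oseledets,sthosvd}. We combine these ideas and apply them
to a whole level of the tree at once, which removes the need for any
bookkeeping at individual nodes.

\textbf{Summary of contributions}:
Our main contribution is a one-paragraph proof of \cite[Theorem~3]{fpca},
under the same hypotheses and with the smaller factor $\sqrt{q+1}$
(Theorem~\ref{thm:main}). It rests on two observations: (1) every level
multiplies the data on the right by a matrix with orthonormal columns, and (2)
as a result, no level discards more than the optimal squared error. We also
show that the factor cannot be improved (Lemma~\ref{lem:sharp}). We are not
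aware of an earlier statement of this sharp constant for fixed-rank merging.
Theorem~\ref{thm:main} is proved where it is stated. The lemmas are complements
that its proof does not use, and they are proved in the Appendix.

\section{Notation \& Preliminaries}

Matrices are written in bold capitals, $[\X^1|\cdots|\X^k]$ denotes horizontal
concatenation, and $\B e_1,\dots,\B e_d$ is the standard basis of $\R^d$. A
target rank $1\le r\le d$ is fixed throughout. We work over $\R$; the proof of
Theorem~\ref{thm:main} holds over $\mathbb C$ with conjugate transposes. The
squared Frobenius norm is additive over column blocks. If $\W$ has orthonormal
columns, then $\|\X\W\|_F\le\|\X\|_F$, with equality when $\W$ is square.

\textbf{Low-rank approximation:}
Let $\X\in\R^{d\times m}$ have singular values
$\sigma_1\ge\sigma_2\ge\cdots$, let $(\X)_r$ be a best approximation of rank at
most $r$, and put $\rho_r(\X)=\|\X-(\X)_r\|_F$. The Eckart--Young
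theorem~\cite{eckart} states that
\begin{equation}\label{eq:ey}
 \rho_r^2(\X)=\sum_{j>r}\sigma_j^2=\min_{\Q\in\mathcal Q}\|\Q\X\|_F^2,
\end{equation}
where $\mathcal Q$ is the set of orthogonal projections of $\R^d$ of rank
$d-r$.

\textbf{Summaries:}
Take any SVD $\X=\B U\B\Sigma\B V^T$. For $k\le d$, let $\B V_k$ consist of the
first $\min(k,m)$ columns of $\B V$. The \emph{rank-$k$ summary} of $\X$ is
\[
 S_k(\X)=\X\B V_k=\B U_k\B\Sigma_k,
\]
whose columns are the leading left singular vectors scaled by their singular
values. It retains $\sum_{j\le k}\sigma_j^2$ of the squared norm, so
\eqref{eq:ey} gives
\begin{equation}\label{eq:loss}
 \|\X\|_F^2-\|S_k(\X)\|_F^2\le\|\Q\X\|_F^2
 \qquad\text{for all }k\ge r\text{ and }\Q\in\mathcal Q .
\end{equation}
In \cite{fpca,iwen} the summary is padded with zero columns to the size of
$\X$ and written $\overline{(\X)_r}=[S_r(\X)|\B 0]$. Zero columns do not change
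$\X\X^T$, so they do not affect the nonzero columns of any later summary. We
therefore pad only once, at the end.

\section{Federated Error Analysis}

Let $\Y=[\Y^1|\cdots|\Y^M]\in\R^{d\times n}$ be the data observed up to any
given time, where client $i$ holds $\Y^i$. The $M=\ell^q$ clients are the
leaves of an $\ell$-ary tree of depth $q$. Alg.~\ref{alg:tree} is the
computation analysed in \cite[Theorem~3]{fpca} and \cite[Theorem~3]{iwen}. As
in both of those proofs, the leaves summarise their full local data and no
privacy masks are added. We return to streaming leaves in
Sec.~\ref{sec:stream} and to masks in Sec.~\ref{sec:privacy}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{$\Z_0=\Y=[\Y^1|\cdots|\Y^M]$ with $M=\ell^q$; rank $r$}
\KwResult{$\Z_{q+1}=\B U'\B\Sigma'$, the summary held by the root}
$\Z_1\leftarrow[S_r(\Y^1)|\cdots|S_r(\Y^M)]$\;
\For{$p=2,\dots,q+1$}{
 Split $\Z_{p-1}=[\X^1|\X^2|\cdots]$ into blocks of $\ell$ consecutive
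 summaries\;
 $\Z_p\leftarrow[S_r(\X^1)|S_r(\X^2)|\cdots]$\;
}
\caption{Merging along a tree, written one level at a time}
\label{alg:tree}
\end{algorithm}

In the notation of \cite{fpca}, the input of the root is $\Y^{q+1,1}$ and the
padded output is
$\overline{(\Y^{q+1,1})_r}=[\Z_{q+1}|\B 0]\in\R^{d\times n}$.

\subsection{Merging: One telescoping sum}

A \emph{round} splits the current matrix into column blocks and replaces some
or all of them by summaries $S_k$ with $k\ge r$. Alg.~\ref{alg:tree} consists
of $q+1$ rounds.

\begin{thm}[Federated error bound]\label{thm:main}
Let $\Z_0=\Y\in\R^{d\times n}$, and let $\Z_p$ be obtained from $\Z_{p-1}$ by a
round, for $p=1,\dots,h$. Then there is an orthogonal matrix
$\B B\in\R^{n\times n}$ such that
\[
 \big\|[\Z_h|\B 0]-\Y\B B\big\|_F\le\sqrt h\,\rho_r(\Y).
\]
In particular, the output of Alg.~\ref{alg:tree} satisfies
$\overline{(\Y^{q+1,1})_r}=\Y\B B+\B\Psi$ with
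\[
 \|\B\Psi\|_F\le\sqrt{q+1}\;\|(\Y)_r-\Y\|_F
 \le\big((1+\sqrt2)^{q+1}-1\big)\|(\Y)_r-\Y\|_F .
\]
\end{thm}

\begin{proof}
A round multiplies the current matrix on the right by a block-diagonal matrix
whose blocks are matrices $\B V_k$ or identities. Such a matrix has orthonormal
columns, so $\Z_p=\Y\W_p$ with $\W_p^T\W_p=\B I$. By \eqref{eq:ey}, choose
$\Q\in\mathcal Q$ with $\|\Q\Y\|_F=\rho_r(\Y)$. Adding \eqref{eq:loss}, with
this one $\Q$, over the blocks replaced in round $p$ gives
\begin{equation}\label{eq:round}
 \|\Z_{p-1}\|_F^2-\|\Z_p\|_F^2\le\|\Q\Z_{p-1}\|_F^2
 =\|\Q\Y\W_{p-1}\|_F^2\le\rho_r^2(\Y).
\end{equation}
Complete $\W_h$ to an orthogonal matrix $\B B=[\W_h|\W']$. Then
$\Y\B B=[\Z_h|\Y\W']$, and summing \eqref{eq:round} over $p$ gives
\[
 \big\|[\Z_h|\B 0]-\Y\B B\big\|_F^2=\|\Y\W'\|_F^2
 =\|\Y\|_F^2-\|\Z_h\|_F^2\le h\,\rho_r^2(\Y).
\]
For the last claim, take $h=q+1$ and note that
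$\sqrt h\le\sqrt2\,h\le(1+\sqrt2)^h-1$.
\end{proof}

Inequality \eqref{eq:round} shows why no perturbation estimate is needed.
Earlier truncations cannot increase the mass outside the optimal subspace of
$\Y$, and that mass is all that a later round can be charged.

The theorem also controls the usual PCA objective and the effect of additive
noise.

\begin{lemma}[Projection error and stability]\label{lem:stable}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item If $\B P$ is the orthogonal projection onto a subspace containing the
columns of $\Z_h$, then $\|\Y-\B P\Y\|_F\le\sqrt h\,\rho_r(\Y)$.
\item Let $0\le p<h$ and $\B E\in\R^{d\times n}$. If $\Z'$ is obtained from
$[\Z_p|\B 0]+\B E$ by $h-p$ rounds, then for some orthogonal $\B B$,
\[
 \big\|[\Z'|\B 0]-\Y\B B\big\|_F\le
 \big(\sqrt p+\sqrt{h-p}\big)\rho_r(\Y)+\big(1+\sqrt{h-p}\big)\|\B E\|_F .
\]
\end{enumerate}
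\end{lemma}

For $p=1$ and $h=2$ the second bound is $2\rho_r(\Y)+2\|\B E\|_F$. This implies
\cite[Theorem~2]{fpca}, where the two constants are $3\sqrt2$ and $1+\sqrt2$.

\subsection{Local updates: Streaming clients}\label{sec:stream}

Theorem~\ref{thm:main} applies to any merge tree with at most $h$ nodes on each
path from a leaf to the root. Order the data by the leaves from left to right,
and let round $p$ process the nodes of height $p-1$. Different nodes may keep
different ranks, provided that all are at least $r$.

Streaming fits the same pattern. Suppose that client $i$ receives $t$ batches
$\B D^i_1,\dots,\B D^i_t\in\R^{d\times b}$. Starting from the empty matrix
$\B L^i_0$, it computes
\begin{equation}\label{eq:stream}
 \B L^i_k=S_r\big([\B L^i_{k-1}|\B D^i_k]\big),\qquad k=1,\dots,t,
\end{equation}
and sends $\B L^i_t$ up the tree in place of $S_r(\Y^i)$. The $k$-th updates of
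all clients together form one round, in which later batches are left alone.
Hence Theorem~\ref{thm:main} holds with $h=t+q$.

\subsection{Differential Privacy: Gaussian masks}\label{sec:privacy}

The private version of Federated-PCA feeds noisy batch covariance matrices into
rounds of the same kind. Its accuracy is covered by part~2 of
Lemma~\ref{lem:stable} with $p=0$, where $\Y$ is now the concatenation of the
covariance matrices and $\B E$ that of the masks. For completeness, we recall
why such masks are private. The argument is the standard Gaussian
mechanism~\cite{dworkroth}, applied to covariance matrices in \cite{gauss},
and we claim no novelty for it.

A random output $\B G(\X)$ is \emph{$(\varepsilon,\delta)$-differentially
private} if
$\mathbb P[\B G(\X)\in\mathcal S]\le
e^\varepsilon\,\mathbb P[\B G(\X')\in\mathcal S]+\delta$
for every measurable $\mathcal S$ whenever $\X$ and $\X'$ differ in one column.

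\begin{lemma}[Gaussian masks]\label{lem:privacy}
Let $\varepsilon>0$ and $0<\delta<1$, and consider datasets
$\X\in\R^{d\times n}$ whose columns have norm at most one. Let
$\B N\in\R^{d\times d}$ have independent $\mathcal N(0,\omega^2)$ entries, with
\begin{equation}\label{eq:omega}
 \omega\ge\frac{2\sqrt{\log(1/\delta)}}{\varepsilon n}
 +\frac1{\sqrt\varepsilon\,n}.
\end{equation}
Then $\frac1n\X\X^T+\B N$, and hence any function of its column blocks, is
$(\varepsilon,\delta)$-differentially private.
\end{lemma}

For $d\ge2$, the noise level
$\frac{4d}{\varepsilon n}\sqrt{2\log(d^2/(\delta\sqrt{2\pi}))}
+\frac{\sqrt2}{\sqrt\varepsilon\,n}$
of \cite[Lemma~2]{fpca} satisfies \eqref{eq:omega} term by term. We do not
revisit the utility and sample-complexity statements of that lemma, which play
no part in the error bound.

\section{Worst-Case Evaluation}

To test the bound, we adapt the adversarial stream for incremental PCA
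described in \cite[Sec.~1.1]{ghashami}. One direction arrives in small portions
and is discarded each time, although in total it dominates the data.

\begin{lemma}[Sharpness]\label{lem:sharp}
Let $d,b>r$, $\ell\ge2$ and $q,t\ge1$, and put $h=t+q$. For every
$a\in(h^{-1/2},1)$ there is a dataset $\Y$, with $t$ batches of size $b$ per
client and $\rho_r(\Y)=1$, on which Alg.~\ref{alg:tree} with the local updates
\eqref{eq:stream} has an output $\Z_h$ satisfying
\[
 \big\|[\Z_h|\B 0]-\Y\B B\big\|_F\ge a\sqrt h
 \qquad\text{for every orthogonal }\B B .
\]
\end{lemma}

The case $t=1$ is Alg.~\ref{alg:tree} itself, so letting $a\to1$ shows that
$\sqrt{q+1}$ is its exact worst-case factor. For a binary tree with $1024$
clients this factor is about $3.32$, whereas the earlier bound exceeds
$16\,000$. The lemma also shows that no factor depending on $q$ alone can hold
when the leaves truncate after every batch. Thus \cite[Theorem~3]{fpca} must be
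read with exact leaf summaries, as in its proof. With streaming leaves the
correct factor is $\sqrt{t+q}$.

\section{Discussion \& Conclusions}

The error bound for Federated-PCA follows from writing each level of the tree
as a single matrix and comparing all of its blocks with one optimal subspace.
This replaces the node-by-node induction, Weyl's inequalities and the error
recurrence by the single inequality \eqref{eq:round}, and it gives the optimal
constant. The analysis is deterministic and assumes exact SVDs. The extremal
example gives very different data to different clients, and it would be
interesting to know the exact factor when the columns are assigned to clients
at random.

\appendix
\section*{Supplementary Material}

The three sections below prove Lemmas~\ref{lem:stable}, \ref{lem:privacy}
and~\ref{lem:sharp}, in that order.

\section{Projection and Stability Guarantees}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
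For part~1, take $\B B$ from Theorem~\ref{thm:main}. Since
$(\B I-\B P)\Z_h=\B 0$,
\[
 \|(\B I-\B P)\Y\|_F
 =\big\|(\B I-\B P)\big(\Y\B B-[\Z_h|\B 0]\big)\big\|_F
 \le\sqrt h\,\rho_r(\Y).
\]

For part~2, put $\X=[\Z_p|\B 0]+\B E$. With $\Q$ and $\W_p$ as in the proof of
Theorem~\ref{thm:main},
\[
 \rho_r(\X)\le\|\Q\X\|_F\le\|\Q\Y\W_p\|_F+\|\B E\|_F
 \le\rho_r(\Y)+\|\B E\|_F .
\]
Apply Theorem~\ref{thm:main} to the first $p$ rounds and to the last $h-p$
rounds. This gives orthogonal matrices $\B B_1$ and $\B B_2$, with
$\B B_1=\B I$ if $p=0$, such that
\[
 \|\X-\Y\B B_1\|_F\le\sqrt p\,\rho_r(\Y)+\|\B E\|_F,
 \qquad
 \big\|[\Z'|\B 0]-\X\B B_2\big\|_F\le\sqrt{h-p}\,\rho_r(\X).
\]
The triangle inequality gives the claim with $\B B=\B B_1\B B_2$.
\end{proof}

\section{Privacy of the Gaussian Masks}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
Let $\X'$ be obtained from $\X$ by replacing a column $\B x$ with $\B x'$. Let
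$\B A=\frac1n\X\X^T$, $\B A'=\frac1n\X'(\X')^T$ and $\B D=\B A-\B A'$. Then
\[
 n^2\|\B D\|_F^2=\|\B x\|^4+\|\B x'\|^4-2\langle\B x,\B x'\rangle^2\le2 .
\]
Let $f$ and $f'$ be the densities of $\B A+\B N$ and $\B A'+\B N$, and put
$\mu=\|\B D\|_F/\omega\le\sqrt2/(n\omega)$. The random variable
\[
 L=\log\frac{f(\B A+\B N)}{f'(\B A+\B N)}
 =\frac{2\langle\B D,\B N\rangle+\|\B D\|_F^2}{2\omega^2}
\]
has the law of $\mu g+\mu^2/2$, where $g$ is standard normal. Let
$s=\sqrt{2\log(1/\delta)}$, and call the two terms on the right of
\eqref{eq:omega} $\omega_1$ and $\omega_2$. Then
\[
 \mu s+\frac{\mu^2}{2}
 \le\varepsilon\Big(\frac{\omega_1}{\omega}+\frac{\omega_2^2}{\omega^2}\Big)
 \le\varepsilon\,\frac{\omega_1+\omega_2}{\omega}\le\varepsilon,
\]
so $\mathbb P[L>\varepsilon]\le\mathbb P[g>s]\le e^{-s^2/2}=\delta$. Splitting
a measurable set $\mathcal S$ according to whether $f\le e^\varepsilon f'$
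gives $\int_{\mathcal S}f\le e^\varepsilon\int_{\mathcal S}f'+\delta$. The same
inequality for a function of the output follows by taking preimages.
\end{proof}

\section{Sharpness Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
We list the nonzero columns of $\Y$. The first batch of client~1 contains
$\B e_1,\dots,\B e_r$ and $a\B e_{r+1}$. Each of its other $t-1$ batches
contains one copy of $a\B e_{r+1}$. For each of the $q$ ancestors of client~1,
choose a child that is off the path from client~1 to the root, and give one
copy of $a\B e_{r+1}$ to one client in the subtree of that child. These
subtrees are disjoint. There are $t+q=h$ copies in all, so
\[
 \Y\Y^T=\operatorname{diag}(\B I_r,\,ha^2,\,0,\dots,0).
\]
Since $ha^2>1$, we have $\rho_r(\Y)=1$.

Off the path, every matrix to be summarised has rank at most one, so its
summary has the same Gram matrix $\X\X^T$. It follows, step by step, that each
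of the $t$ updates of client~1 and each of the $q$ merges on the path acts on a
matrix with Gram matrix $\operatorname{diag}(\B I_r,a^2,0,\dots,0)$. Indeed,
since $a<1$, the summary of such a matrix has Gram matrix
$\operatorname{diag}(\B I_r,0,\dots,0)$ for any choice of SVD, and the next
step adds $a^2\B e_{r+1}\B e_{r+1}^T$ to it.

Row $r+1$ of $[\Z_h|\B 0]$ is therefore zero. For every orthogonal $\B B$, row
$r+1$ of $\Y\B B$ has norm $a\sqrt h$, which proves the lemma.
\end{proof}

\end{document}
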